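# Kernel Operator Learning Has a Runge Phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Batlle, Darcy, Hosseini and Owhadi for kernel operator learning sends the number of samples to infinity before refining the mesh. Their Cholesky preconditioner keeps the norms of the encoder and decoder equal to one on every mesh. We ask whether, with this preconditioner, the mesh may be refined first. For Matérn kernels the answer is no, whatever the nonzero target: along a generic dense sequence of training inputs, with exact outputs and with or without a nugget, the worst-case error is unbounded. We then determine how much input smoothness removes the effect. Suppose that the preconditioner has Sobolev order $s$ on a $d$-dimensional domain and that the inputs fill a ball of $H^{s+\tau}$. If $\tau<d/2$, the method diverges generically for every nonzero analytic operator. If $\tau>d/2$, it converges for every analytic operator and every dense training sequence. A nonzero analytic operator belongs to the reproducing kernel Hilbert space of the limiting kernel if and only if $\tau>d/2$.

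## 1. Introduction

Matérn interpolation in a fixed dimension has no Runge phenomenon. A smooth function on a ball belongs to the reproducing kernel Hilbert space (RKHS), so its interpolants converge uniformly along every dense sequence of nodes [20]. Batlle, Darcy, Hosseini and Owhadi [1] use this fact to learn operators. They encode the input function by $n$ numbers, interpolate $N$ samples in $\mathbb R^n$, and decode $m$ numbers into an output function. Their convergence theorem lets $N\to\infty$ first and $n,m\to\infty$ afterwards.

A mesh-independent method should also tolerate the opposite order. A step in this direction is taken in [1, §3.2], where a Cholesky preconditioner stops the norms of the encoder and decoder from growing with the resolution. The error bound of [1] also contains the RKHS norm of the encoded target, which the preconditioner is not designed to control. We show that this norm blows up, and that the error itself can blow up with it.

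### 1.1. The mesh refinement problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $\mathcal U$ be the RKHS of a kernel $Q$ whose norm $\|\cdot\|_Q$ is equivalent to that of $H^s(\Omega)$, with $s>d/2$. Let $X^n$ consist of the first $n$ terms of a dense sequence of distinct points of $\Omega$. The preconditioned encoder is
$$\phi^n(u)=L_nu(X^n),\qquad L_n^TL_n=Q(X^n,X^n)^{-1}.$$
Thus $|\phi^n(u)|=\|P_nu\|_Q$, where $P_n$ is the orthogonal projection onto the span of the functions $Q(\cdot,x)$, $x\in X^n$.

The outputs lie in a separable Hilbert space $\mathcal V$. They are measured by a linear map $\varphi^m$ and reconstructed by its optimal recovery map $\chi^m$. We assume that the orthogonal projections $\Pi_m=\chi^m\varphi^m$ converge strongly to the identity.

Fix $\nu>0$ and a nugget $\gamma\ge0$, and let
$$\kappa(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r)$$
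be the Matérn function. Any fixed length scale can be absorbed into $\|\cdot\|_Q$. Given an operator $\mathcal G^\dagger$, let $\bar f$ be the regressor of the data $(\phi^n(u_i),\varphi^m(\mathcal G^\dagger(u_i)))_{i\le N}$ with diagonal kernel $\kappa(|U-U'|)I$ and nugget $\gamma$. The method of [1] returns
$$\bar{\mathcal G}^{n,m}_N=\chi^m\circ\bar f\circ\phi^n .$$

We allow the inputs to have $\tau\ge0$ additional derivatives. Let $\mathcal W$ be $H^{s+\tau}(\Omega)$ with any equivalent Hilbert norm, fix $R>0$, and put
$$B=\{u:\|u\|_{\mathcal W}\le R\},\qquad B^\circ=\{u:\|u\|_{\mathcal W}<R\},$$
$$\operatorname{err}(n,m,N)=\sup_{u\in B}\|\mathcal G^\dagger(u)-\bar{\mathcal G}^{n,m}_N(u)\|_{\mathcal V}.$$
The setting analyzed in [1] is $\tau=0$. We give $B$ the complete metric induced by $\|\cdot\|_Q$. A *training sequence* is a dense sequence of distinct points of $B$. Training sequences form a dense $G_\delta$ subset of the product space $B^{\mathbb N}$.

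**Problem 1.** For which $\mathcal G^\dagger$ and $\tau$ does $\operatorname{err}(n,m,N)$ tend to zero along every training sequence when $n,m\to\infty$ first and $N\to\infty$ afterwards?

We consider the following class of operators.

**Condition 1.1 (analyticity).** Let $\mathcal X=C^{k_0}(\bar\Omega)$ for some integer $0\le k_0<s-d/2$. There are $\delta,M>0$ such that $\mathcal G^\dagger:B\to\mathcal V$ extends holomorphically to the complex $\delta$-neighborhood of $B$ in $\mathcal X$, and the extension is bounded by $M$.

### 1.2. Running example

As in [1], take $\Omega=(0,1)^2$ and $s=3$. Let $\mathcal G^\dagger(u)=v$ solve the Darcy problem
$$-\operatorname{div}(e^u\nabla v)=\mathsf f\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega,$$
for a fixed nonzero $\mathsf f\in L^2$. Take $\mathcal X=C^1$ and $\mathcal V=H^2\cap H^1_0$. The differential operator is an entire function of $u\in\mathcal X$ with values in $\mathcal L(\mathcal V,L^2)$, and it is invertible for real $u$ [9]. Since $B$ is compact in $\mathcal X$, a Neumann series gives Condition 1.1. The same argument works for any $s>1$ with $\mathcal X=C^0$ and $\mathcal V=H^1_0$.

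### 1.3. The threshold

**Theorem 1.2** (condensed version of Theorems 3.8, 4.3 and 4.4). *Suppose that $\mathcal G^\dagger$ satisfies Condition 1.1 and is not identically zero on $B$.*

1. *If $\tau<d/2$, then for a residual set of training sequences*
$$\limsup_{N\to\infty}\ \liminf_{n,m\to\infty}\operatorname{err}(n,m,N)=\infty .\tag{1.1}$$
*When $\tau=0$, analyticity can be replaced by continuity in the $H^{s'}$ norm for some $s'<s$, which is one of the hypotheses of [1].*

2. *If $\tau>d/2$, then for every training sequence*
$$\lim_{N\to\infty}\ \lim_{n,m\to\infty}\operatorname{err}(n,m,N)=0 .\tag{1.2}$$

3. *The operator $\mathcal G^\dagger$ agrees on $B$ with an element of the RKHS of $\kappa(\|u-u'\|_Q)I_{\mathcal V}$ if and only if $\tau>d/2$.*

In the running example the method diverges generically on balls of $H^t$ for $3\le t<4$, and it always converges for $t>4$. On the original ball of $H^3$, a preconditioner of any order $1<s<2$ restores convergence in $H_0^1$. We do not decide whether the method converges at $\tau=d/2$.

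### 1.4. Summary of contributions

1. **A Runge phenomenon for Matérn kernels.** In a small ball of radius $r$ in $\mathbb R^p$, an interpolant of the constant function $1$ can be as large as $p^{-C}\exp(c(r^2p)^{1/3})$ at the center (Proposition 3.5).

2. **Divergence for every target.** Below the threshold, every finite training set in $B^\circ$ can be enlarged by exact data so that the error becomes arbitrarily large (Proposition 3.7). The target is prescribed in advance and may be constant or linear.

3. **Mesh-independent guarantees.** Above the threshold, analytic operators have finite RKHS norm. This yields an error bound whose constants do not depend on $n$ or $m$ (Theorem 4.4).

### 1.5. Review of relevant literature

**Kernel operator learning.** Kempf [11] and Weihs et al. [19] extend the analysis of [1] through sampling inequalities in the encoded space. Shi, Yang and Zhou [18] identify the limiting kernel under mesh refinement and prove resolution-independent bounds under regularity assumptions stated in terms of that kernel. Theorem 1.2(3) decides the basic assumption of this type, RKHS membership, for analytic targets on Sobolev balls. Griebel and Rieger [8] and Alberti et al. [2] place parametric solution maps in RKHSs of tailored power series kernels. The latter also treat Sobolev kernels, with finitely many parameters.

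**Failure of kernel interpolation.** Runge phenomena are known for Gaussian kernels [16]. Ehring, Vogel and Haasdonk [7] study interpolation of targets outside a Sobolev RKHS in fixed dimension. Inconsistency results such as [17] concern noisy data. Our kernel has finite smoothness, our target is analytic, and our data are exact. We know of no earlier divergence theorem in this setting.

**Magnitude.** For $\nu=1/2$, the squared RKHS norm of the constant function on a set is called the magnitude of the set [13]. Meckes [14] proved that it is finite on compact convex sets of finite Gaussian width. This is the sufficiency in Theorem 1.2(3) for constant targets and $\nu=1/2$, and our reduction to random lines in Section 4 parallels his embedding into $\ell_1$. Normal derivatives on spheres in odd-dimensional spaces, which appear in Section 3, were used to compute magnitudes in [3, 21]. The gap of $d/2$ derivatives is the Hilbert–Schmidt condition familiar from Driscoll's zero–one law [5].

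### 1.6. Outline of the article

Section 2 describes the limit of infinite resolution. Section 3 proves divergence, and Section 4 proves RKHS membership and convergence. Section 5 discusses open questions. The appendix contains two standard facts about Sobolev spaces.

## 2. The limiting kernel

We use the classical representation
$$\kappa(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\int_0^\infty e^{-\xi^2r^2/2}\,\xi^{-2\nu-1}e^{-1/(2\xi^2)}\,d\xi .\tag{2.1}$$
Let $\xi>0$ be a random variable such that $1/(2\xi^2)$ has the Gamma$(\nu,1)$ law, and let $g$ be an independent standard Gaussian vector in $\mathbb R^p$. By (2.1), $y\mapsto\kappa(\lambda|y|)$ is the characteristic function of $\lambda\xi g$. This vector has density
$$\mu_\lambda(\omega)=\frac{\Gamma(p/2+\nu)}{\pi^{p/2}\Gamma(\nu)}\,\frac{\lambda^{2\nu}}{(\lambda^2+|\omega|^2)^{p/2+\nu}} .\tag{2.2}$$
In particular, $S(u,u')=\kappa(\|u-u'\|_Q)$ is strictly positive definite on $\mathcal U$. Write $\mathcal H_S$ for its RKHS. The RKHS of $SI_{\mathcal V}$ is $\mathcal H_S\otimes\mathcal V$, and we denote both norms by $\|\cdot\|_S$.

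For a tuple $\mathbf u=(u_1,\dots,u_N)$ and a scalar or $\mathcal V$-valued function $f$, put
$$I^\gamma_{\mathbf u}f(u)=S(u,\mathbf u)\big(S(\mathbf u,\mathbf u)+\gamma I\big)^{-1}f(\mathbf u).$$
For a finite set $Y$ we write $I_Y=I^0_Y$. This is an orthogonal projection on $\mathcal H_S$. The representer formula gives
$$\bar{\mathcal G}^{n,m}_N(u)=\Pi_m\,S(P_nu,P_n\mathbf u)\big(S(P_n\mathbf u,P_n\mathbf u)+\gamma I\big)^{-1}\mathcal G^\dagger(\mathbf u).$$
For distinct $u_i$ the matrix is invertible once $n$ is large. Since $P_n$ and $\Pi_m$ converge strongly to the identity,
$$\lim_{n,m\to\infty}\bar{\mathcal G}^{n,m}_N(u)=I^\gamma_{\mathbf u}\mathcal G^\dagger(u).\tag{2.3}$$
If $\tau>0$, then $B$ is compact and this limit is uniform on $B$.

## 3. Divergence below the threshold

### 3.1. Interpolation on concentric spheres

In this subsection the constants $c,C>0$ depend only on $\nu$. Fix $r_0\in(0,1]$ with $2-2\kappa(r_0)\le1/4$. Let $p\ge5$ be odd, and suppose that
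$$p^{-1/2}\le r\le r_0,\qquad w=r\sqrt p,\qquad J=(p-1)/2 .$$
We interpolate on $\mathbb R^p$ with the kernel $k_y(y')=\kappa(r|y-y'|)$, again writing $I_Y$ for the interpolant.

We will place nodes on $j$ concentric spheres that collapse onto the unit sphere. Adding a sphere changes the prediction at the center by a product of two factors. One depends only on the kernel and is never smaller than a negative power of $p$. The other measures the growth of the norm of the interpolant and is exponentially large for some $j$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2((0,\infty),W\,d\zeta)$, where
$$W(\zeta)=\frac{2\Gamma(p/2+\nu)}{\Gamma(p/2)\Gamma(\nu)}\,\frac{r^{2\nu}\zeta^{2J}}{(r^2+\zeta^2)^{p/2+\nu}}$$
is the probability density of $r\xi|g|$. The uniform probability measure on the unit sphere of $\mathbb R^k$ has Fourier transform $\Lambda_k(|\omega|)$, where
$$\Lambda_k(\zeta)=\sum_{l\ge0}\frac{(-\zeta^2/4)^l}{l!\,(k/2)_l}$$
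and $(a)_l$ is the rising factorial. With $\theta=\zeta\,d/d\zeta$, the series gives
$$(\theta+k-2)\Lambda_k=(k-2)\Lambda_{k-2},\qquad \Lambda_{k+2}=-k\Lambda_k'/\zeta,\qquad\Lambda_3=\sin\zeta/\zeta .$$
For $0\le j\le J$, consider the $j$-dimensional space
$$E_j=\operatorname{span}\{\theta^i\Lambda_p:0\le i<j\}=\operatorname{span}\{\Lambda_{p-2i}:0\le i<j\}.$$
By the recursions, every $h\in E_J$ is even and entire, and for real $\zeta\neq0$ it has the form
$$h(\zeta)=\operatorname{Re}\big(e^{i\zeta}P(1/\zeta)\big),\qquad \deg P\le p,\quad P(0)=0,\tag{3.1}$$
with a complex polynomial $P$. In particular, $h$ is bounded on $\mathbb R$ and tends to zero at infinity.

Let $h_j$ be the orthogonal projection of the constant $1$ onto $E_j$. For $0\le j<J$, let $e_j$ be a unit vector in $E_{j+1}\ominus E_j$ and put $\alpha_j=\langle1,e_j\rangle$. Then
$$h_{j+1}-h_j=\alpha_je_j .\tag{3.2}$$

Let $f$ be smooth near $\{|y|\le2\}$, and let $f_\circ(\rho)$ be its mean over the sphere of radius $\rho$. Define a linear functional $T$ on $E_J$ by
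$$T(\theta^i\Lambda_p)=(\rho\,\partial_\rho)^if_\circ(1).$$
If $f_\circ(\rho)=\sum_l\beta_l\rho^{2l}$ for $\rho\le2$, then comparing power series gives
$$T\Lambda_k=\sum_{l\ge0}\beta_l\,\frac{(p/2)_l}{(k/2)_l}\qquad(k\text{ odd},\ 3\le k\le p).\tag{3.3}$$

**Lemma 3.1.** *For $1\le j\le J$, the number $Th_j$ is a limit of values $I_Yf(0)$ with $Y\subset\{|y|\le2\}$ finite.*

*Proof.* By (2.2) the RKHS is $H^{p/2+\nu}(\mathbb R^p)$, so $f$ agrees on $\{|y|\le2\}$ with an element $F$ of it. Let $\Sigma$ be the union of the spheres of radii $\rho_i=\exp(i\varepsilon)$, $i=0,\dots,j-1$, with $\varepsilon>0$ small. Let $\Pi$ be the orthogonal projection onto the closed span of $\{k_y:y\in\Sigma\}$. As $Y$ increases to a dense subset of $\Sigma$, the value $I_Yf(0)$ tends to the RKHS inner product of $F$ and $\Pi k_0$.

The function $\Pi k_0$ is rotation invariant. Averaging over rotations is a bounded operator that sends $k_y$ to its spherical mean $\bar k_{|y|}$. Hence $\Pi k_0$ is the projection of $k_0$ onto the span of the $j$ functions $\bar k_{\rho_i}$. The map $\bar k_\rho\mapsto\Lambda_p(\rho\,\cdot)$ is an isometry into $L^2(W)$ that sends $k_0$ to $1$, and the inner product of $F$ with $\bar k_\rho$ is $f_\circ(\rho)$.

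As a basis of the span, take the difference quotients in $\log\rho$ of orders $0,\dots,j-1$. As $\varepsilon\to0$, their images converge pointwise and boundedly to the linearly independent functions $\theta^i\Lambda_p$. They therefore converge in $L^2(W)$, and the coefficients of the projection converge to those of $h_j$. The corresponding difference quotients of $f_\circ$ converge to $T(\theta^i\Lambda_p)$. ∎

**Lemma 3.2.** *Put $\zeta_0=100p^2$. Every $h\in E_J$ satisfies*
$$\sup_{\zeta\ge\zeta_0}|\zeta h(\zeta)|\le p^C\|h\|,\qquad\|\theta h\|\le p^C\|h\| .$$

*Proof.* Let $h\neq0$, take $P$ from (3.1), and let $A$ be the maximum of $|P|$ on $[0,1/\zeta_0]$, attained at $1/\zeta_1$. Markov's inequality for polynomials gives $|P'|\le2p^2\zeta_0A$ on this interval. For $\zeta\ge\zeta_0$ it follows that
$$|P(1/\zeta)|\le\frac{2p^2\zeta_0A}{\zeta},\qquad\Big|\frac{d}{d\zeta}P(1/\zeta)\Big|\le\frac A{50}.$$
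In particular, $\zeta_1\le2p^2\zeta_0$. On $[\zeta_1,\zeta_1+2\pi]$, the function $h$ is within $A/4$ of a sinusoid of amplitude $A$, so the integral of $h^2$ over this interval is at least $A^2$. There we also have $W\ge p^{-C}$. Thus $A\le p^C\|h\|$, which proves the first estimate. Splitting the integral at $\zeta_0$ also gives $\|\zeta h\|\le p^C\|h\|$.

For the second estimate, put $a=p/2+\nu$ and $v(z)=z^{J+1}h(z)$, and write
$$\|v\|_*^2=\int_{\mathbb R}|v(x)|^2(r^2+x^2)^{-a}dx .$$
By (3.1), $v(z)=O((1+|z|)^Je^{|\operatorname{Im}z|})$. Hence $e^{iz}v(z)(z+ir)^{-a}$ belongs to the Hardy space $H^2$ of the upper half-plane. Its $L^2$ norm on each horizontal line is at most its norm on $\mathbb R$.

If $|z|\le r/a$, then $|x+z+ir|\le(1+1/a)|x+ir|$ for real $x$. Consequently $\|v(\cdot+z)\|_*\le e^2\|v\|_*$ for such $z$ with $\operatorname{Im}z\ge0$, and by conjugation also when $\operatorname{Im}z\le0$. Cauchy's formula gives $\|v'\|_*\le e^2(a/r)\|v\|_*$. Since $v'=\zeta^J(\theta h+(J+1)h)$, we obtain
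$$\|\theta h\|\le(J+1)\|h\|+e^2(a/r)\|\zeta h\|\le p^C\|h\| .\qquad∎$$

The next lemma is the main step. The spectral density (2.2) is the Poisson kernel of the Caffarelli–Silvestre extension [4], with the inverse length scale as the extension variable. This makes a maximum principle available.

**Lemma 3.3.** *For every $0\le j<J$ we have $|\alpha_j|\ge p^{-C}$.*

*Proof.* Each $k_y$ with $|y|=1$ is at RKHS distance $(2-2\kappa(r))^{1/2}\le1/2$ from $k_0$. Averaging gives $\|1-\Lambda_p\|\le1/2$, so $\alpha_0^2\ge3/4$.

Let $j\ge1$, and put $v=1-h_j$ and $\sigma^2=\|v\|^2\le1/4$. For $x\in\mathbb R^p$ and $\lambda>0$ define
$$U(x,\lambda)=\int_{\mathbb R^p}v(|x+\omega|)^2\,\mu_\lambda(\omega)\,d\omega .$$
Differentiating (2.2) shows that
$$\Delta_xU+\partial_\lambda^2U+\frac{1-2\nu}{\lambda}\,\partial_\lambda U=0 .\tag{3.4}$$
We bound $U$ from below on the two faces of a slab.

The mean of $\Lambda_p(\rho|x+\omega|)$ over $|\omega|=\zeta$ equals $\Lambda_p(\rho|x|)\Lambda_p(\rho\zeta)$. Apply $(\rho\partial_\rho)^i$ at $\rho=1$ for $i<j$. By the Leibniz rule, the mean of $h_j(|x+\omega|)$ over $|\omega|=\zeta$ belongs to $E_j$ as a function of $\zeta$. Jensen's inequality and the minimality of $h_j$ now give
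$$U(x,r)\ge\sigma^2=U(0,r)\qquad\text{for all }x .$$

Since $\|h_j\|\le1$, Lemma 3.2 gives $v(\zeta)\ge0.9$ for $\zeta\ge p^C$. The first marginal of $\mu_\lambda$ does not depend on $p$ and has density at most $C/\lambda$. So there is $\lambda_1$ with $2\le\lambda_1\le p^C$ such that $U(x,\lambda_1)\ge1/2$ for all $x$. Moreover, $U(x,\lambda)\to1$ as $|x|\to\infty$, uniformly for $r\le\lambda\le\lambda_1$.

The function
$$b(\lambda)=\sigma^2+\frac{\lambda^{2\nu}-r^{2\nu}}{4\lambda_1^{2\nu}}$$
solves (3.4), equals $\sigma^2$ at $\lambda=r$, and is at most $1/2$ on $[r,\lambda_1]$. By the maximum principle, $U\ge b$ on the slab $r\le\lambda\le\lambda_1$. Equality holds at $(0,r)$, so
$$r\,\partial_\lambda U(0,r)\ge rb'(r)\ge p^{-C}.$$

On the other hand, $U(0,\lambda)=\|v(\lambda\,\cdot/r)\|^2$, and therefore $r\,\partial_\lambda U(0,r)=-2\langle v,\theta h_j\rangle$. Since $v\perp E_j$ and $\theta h_j\in E_{j+1}$,
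$$|\langle v,\theta h_j\rangle|=|\alpha_j|\,|\langle e_j,\theta h_j\rangle|\le p^C|\alpha_j|$$
by Lemma 3.2. The last two displays prove the claim. ∎

**Lemma 3.4.** *There is an odd $k\in[5,p]$ with $\|\Lambda_k\|\le Ce^{-cw^{2/3}}$.*

*Proof.* Let $k$ be the least odd integer that is at least $\max(5,w^{2/3})$. We have $|\Lambda_k|\le1$. Bessel functions of nonnegative order are bounded by one, so also
$$|\Lambda_k(\zeta)|\le\Gamma(k/2)(2/\zeta)^{k/2-1}\le(k/\zeta)^{k/2-1}.$$
This is at most $e^{1-k/2}$ for $\zeta\ge3k$. The remaining interval has mass
$$\mathbb P(r\xi|g|\le3k)\le\mathbb P(|g|\le\sqrt p/2)+\mathbb P(\xi\le6k/w)\le e^{-cp}+Ce^{-cw^2/k^2}.$$
Since $k\asymp w^{2/3}\le p$, the claim follows. ∎

We can now combine the lemmas.

**Proposition 3.5.** *Let $f$ be holomorphic and bounded by $M$ on the ball of radius $\varrho$ in $\mathbb C^p$, and real at real points. Suppose that $f(0)\ne0$ and $\varrho^2\ge3pM/|f(0)|$. Then there is a finite set $Y\subset\{y\in\mathbb R^p:|y|\le2\}$ with*
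$$|I_Yf(0)|\ge p^{-C}e^{cw^{2/3}}|f(0)| .$$

*Proof.* Cauchy's estimate gives $|\beta_l|\le M\varrho^{-2l}$, and $(p/2)_l/(k/2)_l\le p^l$. By (3.3),
$$|T\Lambda_k-f(0)|\le\frac{Mp}{\varrho^2-p}\le\frac{|f(0)|}2 .$$
Take $k$ from Lemma 3.4 and expand $\Lambda_k$ in the orthonormal basis $(e_j)_{j<J}$. For some $j$ we get
$$|Te_j|\ge\frac{|f(0)|}{2\sqrt p\,\|\Lambda_k\|}.$$
By (3.2), one of $|Th_j|$ and $|Th_{j+1}|$ is at least $|\alpha_j||Te_j|/2$. Note that $Th_0=0$. Lemmas 3.1, 3.3 and 3.4 finish the proof. ∎

For $\nu=1/2$ and $f=1$, the magnitude bound of [14] gives $|I_Y1(0)|\le e^{Cw^{2/3}}$. The exponent $2/3$ therefore cannot be improved in general.

### 3.2. From spheres to training sequences

Throughout this subsection, $\mathcal G^\dagger$ is not identically zero on $B$, and one of the following holds:

- **(a)** $\tau<d/2$ and Condition 1.1 is satisfied.
- **(b)** $\tau=0$ and $\mathcal G^\dagger$ is continuous on $B$ in the $H^{s'}$ norm for some $s'<s$.

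Fix $\ell\in\mathcal V^*$ of norm one such that $f=\ell\circ\mathcal G^\dagger$ is not identically zero. In both cases $f$ is bounded and continuous on $B$. Orthogonality and isometries refer to $\|\cdot\|_Q$.

**Lemma 3.6.** *Let $u_0\in B^\circ$ satisfy $f(u_0)\ne0$, and let $\mathcal Z\subset\mathcal U$ be a finite-dimensional subspace. Then $I_Yf(u_0)$ is unbounded as $Y$ ranges over the finite subsets of $B^\circ\cap(u_0+\mathcal Z^\perp)$.*

*Proof.* In case (a), take the exponent $\beta>0$ and the spaces $V_L$ from Lemma A.1. Fix $0<\varepsilon<\min(\beta,1/2-\tau/d)$. For large odd $p$, put $r=p^{\varepsilon-1/2}$ and choose a linear isometry $A:\mathbb R^p\to V_{2p}\cap\mathcal Z^\perp$. Then
$$\|rAy\|_{\mathcal W}\le Cp^{\varepsilon-1/2+\tau/d}|y|,\qquad\|rAy\|_{\mathcal X}\le Cp^{\varepsilon-1/2-\beta}|y| .$$
For large $p$, the first estimate puts $u_0+rAy$ in $B^\circ$ whenever $|y|\le2$. The second shows that $y\mapsto f(u_0+rAy)$ is holomorphic and bounded by $M$ on a ball of radius $\varrho$ with $\varrho^2/p\to\infty$. Proposition 3.5 gives interpolants of size at least $p^{-C}\exp(cp^{2\varepsilon/3})|f(u_0)|$ at $u_0$.

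In case (b), fix $r\le r_0$ so small that the closed $Q$-ball of radius $2r$ about $u_0$ lies in $B^\circ$. Proposition 3.5, applied to the constant $1$, gives $p$ and $Y\subset\mathbb R^p$ with $|I_Y1(0)|$ as large as we wish. Choose linear isometries $A_l:\mathbb R^p\to\mathcal Z^\perp$ with mutually orthogonal ranges. Then $A_ly\to0$ weakly in $H^s$, and hence strongly in $H^{s'}$. The interpolation weights do not depend on $l$, so
$$I_{u_0+rA_lY}f(u_0)\to f(u_0)\,I_Y1(0).\qquad∎$$

A symmetry argument shows that data collected earlier cannot prevent this growth.

**Proposition 3.7.** *For every finite $Z\subset B^\circ$ and every $D>0$, there is a finite set $X$ with $Z\subset X\subset B^\circ$ and $\sup_B|I_Xf|>D$.*

*Proof.* Suppose that this fails for some $Z$ and $D$. Choose $u_0\in B^\circ\setminus Z$ with $f(u_0)\ne0$. Let $\mathcal Z_1=\operatorname{span}(Z-u_0)$, choose a linear isometry $\iota:\mathcal Z_1\to\mathcal W\cap\mathcal Z_1^\perp$, and put $\mathcal Z=\mathcal Z_1+\iota\mathcal Z_1$. For $z\in Z$ define
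$$z'=u_0+(\cos t)(z-u_0)+(\sin t)\,\iota(z-u_0),$$
with $t>0$ so small that all the $z'$ lie in $B^\circ$.

The $2|Z|$ points $z,z'$ are distinct, and
$$S(z_1',z_2')=S(z_1,z_2),\qquad S(z_1',z_2)=S(z_1,z_2').$$
Hence the matrix $\mathsf G=S(Z,Z)-S(Z',Z)$ is half the Gram matrix of the linearly independent functions $S(\cdot,z)-S(\cdot,z')$. In particular, it is invertible.

Let $Y\subset B^\circ\cap(u_0+\mathcal Z^\perp)$ be finite. It is disjoint from $Z$. Write
$$F=I_{Y\cup Z}f=F_Y+F_Z,\qquad F_Z=\sum_{z\in Z}c_zS(\cdot,z),$$
where $F_Y$ is a combination of kernels centered on $Y$. Every $y\in Y$ is equidistant from $z$ and $z'$, so $F_Y(z)=F_Y(z')$. Thus
$$\mathsf Gc=F(Z)-F(Z').$$
The entries on the right are bounded by $2D$. Therefore $\|F_Z\|_S$ is bounded independently of $Y$.

Finally, $F_Y=I_Y(f-F_Z)$, which gives
$$|I_Yf(u_0)|=|F(u_0)-(F_Z-I_YF_Z)(u_0)|\le D+\|F_Z\|_S .$$
This contradicts Lemma 3.6. ∎

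**Theorem 3.8.** *Under (a) or (b), and for every $\gamma\ge0$, the training sequences that satisfy (1.1) form a residual subset of $B^{\mathbb N}$. Such a sequence can be chosen within any set $\mathcal D\subset B^\circ$ that is dense in $B$.*

*Proof.* We claim that every tuple of distinct points of $B^\circ$ can be extended by points of $\mathcal D$ to a tuple $\mathbf u$ of distinct points with $\sup_B|I^\gamma_{\mathbf u}f|>D$.

Take $X$ from Proposition 3.7 and list its points, beginning with the given tuple. If $\gamma>0$, repeat this list $L$ times. The resulting regressor is $I_X^{\gamma/L}f$, which tends pointwise to $I_Xf$ as $L\to\infty$. In either case we obtain a regressor that exceeds $D$ in absolute value at some point. By continuity, this persists when the appended entries are moved slightly to distinct new points of $\mathcal D$. This proves the claim.

For $D\in\mathbb N$, consider the sequences that have an initial segment $\mathbf u$ of at least $D$ distinct points with $\sup_B|I^\gamma_{\mathbf u}f|>D$. They form an open set, which is dense by the claim. The intersection of these sets with the set of training sequences is residual. Since $f$ is bounded, (2.3) gives (1.1) on this intersection.

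For the last assertion, apply the claim with $D=1,2,\dots$. Between applications, append the first unused point of a fixed countable dense subset of $\mathcal D$. ∎

**Remark 3.9.** The proof applies to any $\ell$ with $\ell\circ\mathcal G^\dagger\not\equiv0$, so divergence also holds in any prescribed weaker output norm. It also applies to nuggets $0<\gamma_N=o(N)$. When $\tau=0$, we may take $\mathcal D=B^\circ\cap\bigcup_n\operatorname{Ran}P_n$. Every finite training set then satisfies the exact reconstruction condition $u_i=P_nu_i$ of [1] on all sufficiently fine meshes.

## 4. Convergence above the threshold

For $\tau>0$, the singular values of the embedding $\mathcal W\subset\mathcal U$ are of order $i^{-\tau/d}$ [6]. In a suitable orthonormal basis of $\mathcal U$ we therefore have
$$B=\Big\{x:\sum_ix_i^2/a_i^2\le1\Big\},\qquad a_1\ge a_2\ge\cdots,\qquad a_i\asymp i^{-\tau/d}.$$
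For a finitely supported real measure $\pi$ on $B$, put $\mathcal E(\pi)=\iint S\,d\pi\,d\pi$. By the Riesz representation theorem, a function $f$ on $B$ has an extension in $\mathcal H_S$ of norm at most $A$ if and only if
$$\Big|\int f\,d\pi\Big|^2\le A^2\,\mathcal E(\pi)\qquad\text{for all such }\pi .\tag{4.1}$$
For continuous $f$, it suffices to consider measures whose atoms have finitely many nonzero coordinates. We do so from now on, so all Gaussian vectors below are finite-dimensional.

### 4.1. The energy controls the moments

Suppose that $\tau>d/2$. Fix $q$ with
$$\epsilon:=\Big(\sum_{i>q}a_i^2\Big)^{1/2}\le\frac16 .$$
Write $x=(x',x'')$, where $x'\in\mathbb R^q$ contains the first $q$ coordinates. Let $g$ be a standard Gaussian vector in finitely many of the remaining coordinates, and put $[g]=(\sum_{i>q}a_i^2g_i^2)^{1/2}$. Then $\mathbb E[g]^2\le\epsilon^2$, and $|\langle g,x''\rangle|\le[g]$ for $x\in B$. Tensor norms below are Hilbert–Schmidt norms.

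**Lemma 4.1.** *Let $\mathsf M$ be a complex symmetric tensor of order $l$, and let $P(g)=\langle\mathsf M,g^{\otimes l}\rangle$. Then*
$$\|\mathsf M\|^2\le8\cdot33^l\;\mathbb E\big(|P(g)|^2\,\mathbf 1_{[g]\le6\epsilon}\big).$$

*Proof.* The case $l=0$ follows from Chebyshev's inequality. Let $l\ge1$. Projection onto the Wiener chaos of order $l$ gives $l!\|\mathsf M\|^2\le\mathbb E|P|^2$, and hypercontractivity gives $(\mathbb E|P|^4)^{1/2}\le3^l\,\mathbb E|P|^2$ [10].

By Jensen's inequality, $\mathbb E\exp([g]^2/4\epsilon^2)\le\sqrt2$. Hence $\mathbb P([g]>4\epsilon\sqrt l)\le\sqrt2e^{-4l}$. Since $3^l2^{1/4}e^{-2l}<1/2$, the Cauchy–Schwarz inequality yields
$$\mathbb E|P|^2\le2\,\mathbb E\big(|P|^2\mathbf 1_{[g]\le4\epsilon\sqrt l}\big).$$

Let $\tilde g$ be an independent copy of $g$. The coefficient of $t^l$ in $P(\tilde g+tg)$ is $P(g)$. By the extremal property of Legendre polynomials, a monic polynomial of degree $l$ has mean square at least $4^{-l}/(2l+1)\ge12^{-l}$ on $[-1,1]$. Put $g_t=(\tilde g+tg)/\sqrt{1+t^2}$. Rescaling the interval and using homogeneity, we get
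$$|P(g)|^2\le e\,(12l)^l\,\frac{\sqrt l}2\int_{|t|\le l^{-1/2}}|P(g_t)|^2dt .$$
Each $g_t$ is a standard Gaussian vector. If $[g]\le4\epsilon\sqrt l$ and $[\tilde g]\le2\epsilon$, then $[g_t]\le6\epsilon$ throughout the interval. The second of these events has probability at least $3/4$. Taking expectations over their intersection gives
$$\tfrac38\,\mathbb E|P|^2\le e\,(12l)^l\,\mathbb E\big(|P|^2\mathbf 1_{[g]\le6\epsilon}\big).$$
Now use $l!\ge(l/e)^l$. ∎

For $\omega\in\mathbb R^q$, write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and define the moments
$$\mathsf M_l(\omega)=\int e^{i\omega\cdot x'}(x'')^{\otimes l}\,d\pi(x).$$

**Lemma 4.2.** *There is a constant $C_1$, depending only on $q,\epsilon,\nu$, such that for all $l\ge0$ and all $\pi$,*
$$\int_{\mathbb R^q}\|\mathsf M_l(\omega)\|^2e^{-C_1\langle\omega\rangle^{2/3}}d\omega\le C_1(104\epsilon)^{2l}\,\mathcal E(\pi).$$

*Proof.* Constants in this proof depend only on $q,\epsilon,\nu$. Put $a=q+2\nu+1$. For fixed $\omega$ and $g$, define
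$$G(\xi)=\int e^{i\omega\cdot x'+i\xi\langle g,x''\rangle}d\pi(x),\qquad 
\mathcal N(\omega,g)=\int_{\mathbb R}|G(\xi)|^2|\xi|^{-a}e^{-\langle\omega\rangle^2/(2\xi^2)}d\xi .$$
By (2.1) and the symmetry of $g$,
$$\mathcal E(\pi)=c_{q,\nu}\int\mathbb E\,\mathcal N(\omega,g)\,d\omega .\tag{4.2}$$

We use Nazarov's uncertainty principle [15] in the following form. There is an absolute constant $A$ such that, if $v\in L^2(\mathbb R)$ has spectrum in an interval $\Sigma$, then for every bounded interval $I$,
$$\int_{\mathbb R}|v|^2\le Ae^{A|I||\Sigma|}\int_{\mathbb R\setminus I}|v|^2 .$$

Suppose that $[g]\le6\epsilon$, so the frequencies of $G$ lie in $[-1,1]$. Put $b=\langle\omega\rangle^{2/3}$ and fix an integer $k\ge a/2$. Apply the principle with $I=[-b,b]$ to
$$v(\xi)=G(\xi)\Big(\frac{\sin(\xi/b)}{\xi/b}\Big)^k,$$
whose spectrum lies in $[-1-k/b,1+k/b]$. On $I$ we have $|v|\ge c|G|$. Outside $I$ we have $|v|^2\le b^{2k}|G|^2|\xi|^{-a}$ and $\langle\omega\rangle^2/(2\xi^2)\le b/2$. It follows that
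$$\int_{\mathbb R}|G(\xi)|^2\langle\xi\rangle^{-2k}d\xi\le Ce^{Cb}\mathcal N(\omega,g).$$

Let $\eta$ be a smooth function that equals one on $[-6\epsilon,6\epsilon]$ and is supported in $[-12\epsilon,12\epsilon]$. The functions $\eta_l(y)=y^l\eta(y)$ satisfy $\|\eta_l\|_{H^k}\le C(18\epsilon)^l$. Fourier inversion and the Cauchy–Schwarz inequality give
$$|\langle\mathsf M_l(\omega),g^{\otimes l}\rangle|^2=\Big|\int e^{i\omega\cdot x'}\eta_l(\langle g,x''\rangle)\,d\pi\Big|^2\le C(18\epsilon)^{2l}e^{Cb}\mathcal N(\omega,g).$$
Apply Lemma 4.1, note that $18\sqrt{33}<104$, and integrate in $\omega$ using (4.2). ∎

### 4.2. Membership in the RKHS

**Theorem 4.3.** *Suppose that $\mathcal G^\dagger$ satisfies Condition 1.1 and is not identically zero on $B$. Then it agrees on $B$ with some $F\in\mathcal H_S\otimes\mathcal V$ if and only if $\tau>d/2$.*

*Proof.* Let $C_0$ be the constant of Lemma A.2.

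*The case $\tau>d/2$.* Choose $q$ so large that $\epsilon\le1/6$ and $416\,C_0\epsilon<\delta$. For $x\in B$ we then have $\|x''\|_{\mathcal X}\le C_0\epsilon<\delta/2$, and $x'$ lies in $B'=B\cap\mathbb R^q$.

Let $O\subset\mathbb C^q$ be the $\delta/2$-neighborhood of $B'$ in the norm of $\mathcal X$. For $x'\in O$, let $P_l(x';z)$ be the homogeneous Taylor term of degree $l$ of $z\mapsto\mathcal G^\dagger(x'+z)$. Cauchy's estimate gives
$$\|P_l(x';z)\|_{\mathcal V}\le M(2\|z\|_{\mathcal X}/\delta)^l .$$
For $z$ supported on the coordinates $i>q$, write $P_l(x';z)=\langle\mathsf T_l(x'),z^{\otimes l}\rangle$, where $\mathsf T_l$ is a symmetric tensor with entries in the complexification of $\mathcal V$.

Let $z$ be a standard complex Gaussian vector in finitely many of these coordinates. Then $\mathbb E\|P_l(x';z)\|_{\mathcal V}^2$ is $l!$ times the squared norm of the corresponding block of $\mathsf T_l$. Lemma A.2 and exhaustion of the coordinates yield
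$$\|\mathsf T_l(x')\|\le M(2C_0/\delta)^l\qquad(x'\in O).$$
The entries of $\mathsf T_l$ are holomorphic, so $\mathsf T_l$ is a bounded holomorphic map into a Hilbert space.

Multiply $\mathsf T_l$ by a fixed cutoff of Gevrey order $4/3$ that equals one on $B'$ and has compact support in $O\cap\mathbb R^q$. By Cauchy's estimates and the Leibniz rule, the derivatives of order $k$ of the product have norm at most $C^{k+1}(k!)^{4/3}(2C_0/\delta)^l$. Integrating by parts and optimizing in $k$, we obtain
$$\mathsf T_l(x')=\int e^{i\omega\cdot x'}\,\widehat{\mathsf T}_l(\omega)\,d\omega\quad(x'\in B'),\qquad\|\widehat{\mathsf T}_l(\omega)\|\le C(2C_0/\delta)^le^{-c|\omega|^{3/4}},$$
with $c,C$ independent of $l$.

Let a superscript $j$ denote components in an orthonormal basis of $\mathcal V$. Then
$$\int\mathcal G^{\dagger,j}\,d\pi=\sum_l\int\langle\widehat{\mathsf T}^j_l(\omega),\mathsf M_l(\omega)\rangle\,d\omega .$$
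By the Cauchy–Schwarz inequality in $(l,\omega)$ and Lemma 4.2, this component satisfies (4.1) with
$$A_j^2=\frac{4C_1}3\sum_l(208\epsilon)^{2l}\int\|\widehat{\mathsf T}_l^j(\omega)\|^2e^{C_1\langle\omega\rangle^{2/3}}d\omega .$$
The sum $\sum_jA_j^2$ is finite because $3/4>2/3$ and $416\,C_0\epsilon<\delta$. This proves that $F$ exists.

*The case $\tau<d/2$.* If $F$ existed, all interpolants of $\mathcal G^\dagger$ would be bounded by $\|F\|_S$. This contradicts Proposition 3.7.

*The case $\tau=d/2$.* Suppose that $F$ exists. Choose $f=\ell\circ\mathcal G^\dagger$ with $\|\ell\|=1$ and $u_0\in B^\circ$ with $f(u_0)\ne0$. Choose $t>0$ with $u_0+2tB\subset B$. For odd $p\geq5$, let $A:\mathbb R^p\to\mathcal U$ send $y$ to the vector whose coordinate $q+i$ is $ta_{q+i}y_i$ for $1\le i\le p$, with all other coordinates zero. Fix $q$ so large that $\vartheta=C_0ta_q/\delta$ satisfies
$$\vartheta<\tfrac12,\qquad M\sum_{l\ge1}\vartheta^{2l}\le\tfrac12|f(u_0)| .$$

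Form $f_\circ$, $\beta_l$ and $T$ for the function $y\mapsto f(u_0+Ay)$ as in Section 3.1. Let $g$ be standard Gaussian in $\mathbb R^p$. Since $\mathbb E|g|^{2l}=2^l(p/2)_l$, the Taylor term of degree $2l$ has Gaussian mean $2^l(p/2)_l\beta_l$. Cauchy's estimate and Lemma A.2 bound this mean by $M\vartheta^{2l}l!$. As $2^l(3/2)_l\ge l!$, formula (3.3) gives $|T\Lambda_3|\ge|f(u_0)|/2$ for every $p$.

On the other hand, for real $c_i$ and radii $\rho_i\le2$, the reproducing property and (2.1) give
$$\Big|\sum_ic_if_\circ(\rho_i)\Big|^2\le\|F\|_S^2\;\mathbb E\Big|\sum_ic_i\Lambda_p(\rho_i\xi\|Ag\|_Q)\Big|^2 .$$
Taking limits of difference quotients, as in Lemma 3.1, we find
$$|T\Lambda_3|^2\le\|F\|_S^2\;\mathbb E\,\Lambda_3(\xi\|Ag\|_Q)^2 .$$
Since $\sum_ia_i^2=\infty$, we have $\|Ag\|_Q\to\infty$ in probability as $p\to\infty$. The right side therefore tends to zero, a contradiction. ∎

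### 4.3. Convergence theorem

Once membership is known, a standard argument gives an error bound. Put $D(t)=(2-2\kappa(t))^{1/2}$ and $\varepsilon_n=\sup_{u\in B}\|u-P_nu\|_Q$. Every $F\in\mathcal H_S\otimes\mathcal V$ satisfies
$$\|F(u)-F(u')\|_{\mathcal V}\le\|F\|_S\,D(\|u-u'\|_Q).\tag{4.3}$$

**Theorem 4.4.** *Assume Condition 1.1 and $\tau>d/2$, and let $F\in\mathcal H_S\otimes\mathcal V$ extend $\mathcal G^\dagger$. Suppose that $\gamma>0$ and $ND(\varepsilon_n)^2\le\gamma$. If every point of $B$ is within $Q$-distance $h$ of at least $L$ of the inputs $u_1,\dots,u_N\in B$, then*
$$\operatorname{err}(n,m,N)\le3\|F\|_S\Big(D(h)+\sqrt{\gamma/L}\Big)+\sup_{u\in B}\|(I-\Pi_m)\mathcal G^\dagger(u)\|_{\mathcal V}.$$
*Moreover, (1.2) holds for every $\gamma\ge0$ and every training sequence.*

*Proof.* We have $\bar{\mathcal G}^{n,m}_N=\Pi_m\hat F\circ P_n$, where $\hat F$ minimizes
$$\|\hat F\|_S^2+\gamma^{-1}\sum_{i\le N}\|\hat F(P_nu_i)-F(u_i)\|_{\mathcal V}^2 .$$
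By (4.3), the value at $F$ is at most $2\|F\|_S^2$. Hence $\|\hat F\|_S\le\sqrt2\|F\|_S$. Also, among any $L$ inputs there is one whose residual is at most $\|F\|_S\sqrt{2\gamma/L}$. Given $u\in B$, choose such an input within distance $h$ of $u$, and apply (4.3) to both $F$ and $\hat F$. This proves the bound.

The sets $B$ and $\mathcal G^\dagger(B)$ are compact, so $\varepsilon_n$ and the last term tend to zero. For fixed $h$ and $L$, a training sequence satisfies the covering hypothesis for all large $N$. Together with the uniform limit (2.3), this gives (1.2) when $\gamma>0$.

When $\gamma=0$, the limit in (2.3) is an interpolant of norm at most $\|F\|_S$. Its error is at most $2\|F\|_SD(h)$, and (1.2) follows again. ∎

## 5. Conclusions

Normalizing the encoder in operator norm does not make Matérn operator learning independent of the mesh. For analytic targets, RKHS membership is decided by a Hilbert–Schmidt condition, which requires the preconditioning kernel to be more than $d/2$ derivatives rougher than the input ball. With a gap smaller than $d/2$, exact and dense data can drive the error to infinity for every nonzero target.

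Our divergence theorem concerns a fixed length scale, the worst-case error, and training sequences that are generic in the sense of Baire. It makes no claim about independent random samples or tuned length scales, which are the conditions of the experiments in [1]. Whether a similar effect occurs there is open. So is convergence at $\tau=d/2$, where the RKHS norm is infinite but our construction gives no growth.

## References

1. P. Batlle, M. Darcy, B. Hosseini and H. Owhadi, *Kernel methods are competitive for operator learning*, J. Comput. Phys. 496 (2024); arXiv:2304.13202.
2. G. S. Alberti, M. Holzleitner, L. Rosasco and M. Santacesaria, *Kernel-based learning of analytic operators and parametric PDEs*, arXiv:2611.09612.
3. J. A. Barceló and A. Carbery, *On the magnitudes of compact sets in Euclidean spaces*, Amer. J. Math. 140 (2018).
4. L. Caffarelli and L. Silvestre, *An extension problem related to the fractional Laplacian*, Comm. Partial Differential Equations 32 (2007).
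5. M. F. Driscoll, *The reproducing kernel Hilbert space structure of the sample paths of a Gaussian process*, Z. Wahrsch. Verw. Gebiete 26 (1973).
6. D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, 1996.
7. T. Ehring, M.-P. Vogel and B. Haasdonk, *Escaping the native space of Sobolev kernels by interpolation*, arXiv:2512.07262.
8. M. Griebel and C. Rieger, *Reproducing kernel Hilbert spaces for parametric partial differential equations*, SIAM/ASA J. Uncertain. Quantif. 5 (2017).
9. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
10. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
11. R. Kempf, *Kernel-based operator learning: error analysis, budget allocation, and a physics-informed extension*, arXiv:2607.06287.
12. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
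13. M. W. Meckes, *Magnitude, diversity, capacities, and dimensions of metric spaces*, Potential Anal. 42 (2015).
14. M. W. Meckes, *On the magnitude and intrinsic volumes of a convex body in Euclidean space*, Mathematika 66 (2020); arXiv:1904.08923.
15. F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Math. J. 5 (1994).
16. R. B. Platte and T. A. Driscoll, *Polynomials and potential theory for Gaussian radial basis function interpolation*, SIAM J. Numer. Anal. 43 (2005).
17. A. Rakhlin and X. Zhai, *Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon*, COLT 2019; arXiv:1812.11167.
18. L. Shi, J.-Q. Yang and D.-X. Zhou, *Resolution-independent analysis of encoder–decoder operator learning via limiting kernels*, arXiv:2609.13798.
19. A. Weihs, C. Liao, J. Sun and H. Schaeffer, *Kernel methods for learning operators with multiple inputs and outputs*, arXiv:2608.11831.
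20. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
21. S. Willerton, *The magnitude of odd balls via Hankel determinants of reverse Bessel polynomials*, arXiv:1708.03227.

## Appendix A. Two facts about Sobolev spaces

**Lemma A.1.** *Put $\beta=(s-d/2-k_0)/d>0$. For every $L\ge1$ there is a subspace $V_L\subset C_c^\infty(\Omega)$ of dimension at least $L$ on which*
$$\|v\|_{\mathcal W}\le CL^{\tau/d}\|v\|_Q,\qquad\|v\|_{\mathcal X}\le CL^{-\beta}\|v\|_Q ,$$
*with $C$ independent of $L$.*

*Proof.* Fix a nonzero bump function $b$ and a cube compactly contained in $\Omega$. Let $V_L$ consist of the functions $v=\sum_ic_ib((\cdot-x_i)/h)$, where $h\asymp L^{-1/d}$ and the summands have disjoint supports in the cube.

For each integer $t\ge0$, the homogeneous Sobolev norm $|v|_t$ is a constant multiple of $h^{d/2-t}|c|$. The function $t\mapsto\log|v|_t$ is convex. Interpolation between integers gives the corresponding upper bound for real $t\ge0$, and extrapolation from the next two integers gives the lower bound. Thus $\|v\|_{H^t(\Omega)}\asymp h^{d/2-t}|c|$ for each $t\ge0$. Finally, $\|v\|_{\mathcal X}\le Ch^{-k_0}|c|$. ∎

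**Lemma A.2.** *There is $C_0$ with the following property. Let $(v_i)$ be a finite orthonormal family in $\mathcal U$, let $t_i\in[-1,1]$, and let $g_i$ be independent standard real or complex Gaussians. Then*
$$\mathbb E\Big\|\sum_it_ig_iv_i\Big\|_{\mathcal X}^{2l}\le C_0^{2l}\,l!\qquad(l\ge1).$$
*In particular, $\|v\|_{\mathcal X}\le C_0\|v\|_Q$.*

*Proof.* It suffices to treat the real case. Put $Z=\sum_it_ig_iv_i$. For every $\ell\in\mathcal U^*$, the variance of $\ell(Z)$ is at most $\|\ell\|^2$. The space $\mathcal U$ embeds in $C^{k_0,\alpha}(\bar\Omega)$ for some $\alpha>0$. Hence each derivative of $Z$ of order at most $k_0$ has bounded variance, and its increments have standard deviation at most $C|x-y|^\alpha$. These constants do not depend on the family. Dudley's entropy bound gives $\mathbb E\|Z\|_{\mathcal X}\le C$, and Gaussian concentration gives the higher moments [12]. ∎
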